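\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\newcommand{\Ub}{\overline{U}}
\newcommand{\us}{u_{\rm sing}}
\newcommand{\ep}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{\bf Optimal sterile male releases in an egg--adult mosquito model take place on a single time interval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The sterile insect technique reduces a mosquito population by releasing sterile males. Almeida, Duprez, Privat and Vauchelet considered the problem of minimizing the final population in a model with eggs, females and sterile males, under bounds on the release rate and on the total stock. They proved that optimal controls exhaust the stock and stop before the final time. Their simulations suggested that these controls are also concentrated in time and bang-bang.
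We study both properties under their assumptions: the population starts at its positive equilibrium, sterile males die faster than wild adults, and the stock does not allow a permanent release at the maximal rate. We prove that every optimal control is bounded away from zero on one interval and vanishes outside it. The bang-bang property depends on the data. It holds for every stock and horizon if the maximal rate is small. It fails, for a given stock, if the maximal rate is large and the horizon is long. For small stocks and horizons above an explicit time, we find the critical rate that separates the two behaviours.
\end{abstract}

\section{Introduction}

\textit{Aedes} mosquitoes transmit dengue, chikungunya and zika, and reducing their number is one of the main ways of limiting these diseases. In the sterile insect technique, sterilized males are released to compete with wild males, so that part of the matings give no offspring; see e.g. \cite{SIT} for the method and \cite{SBD} for its modelling. Since sterile males are produced in limited numbers, one has to decide when to release them. This question has been treated by optimization methods for various models and costs, see e.g. \cite{ADPV19,BCDV,ADPV22,ABPR,AMS,GS}.

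Our starting point is the work of Almeida, Duprez, Privat and Vauchelet \cite{ADPV19}. Their model has three compartments: eggs, females and sterile males. The release rate is bounded by $\Ub$, the total release by $C$, and the population is minimized at a given time $T$. When $C<\Ub T$, they prove that an optimal control exists, uses the whole stock, and vanishes near $T$ \cite[Proposition 2]{ADPV19}. In their simulations the releases are concentrated around one time, and the control takes only the values $0$ and $\Ub$. They leave the analysis of these two observations open \cite[Section 4.1]{ADPV19}.

The closest later result is due to the same authors \cite[Theorem 3.3]{ADPV22}. It concerns a reduced model, in which the aquatic phase is eliminated and the wild population obeys one scalar equation. For $\Ub$ large enough, they show that the optimal control consists of a constant arc, a singular arc and a zero arc, that the number of females decreases, and that the control is unique for large $T$. For a model with an aquatic phase, the only information on the shape of the control in \cite[Theorem 3.2]{ADPV22} is again that it vanishes near $T$, and the three-arc pattern is observed numerically. Aronna, de Lima Monteiro and Sierra \cite{AMS} compute singular arcs numerically in a model close to ours, with uncertain parameters. For population replacement by \textit{Wolbachia}, releases on one interval are known to be optimal in scalar models \cite{APSV,ABDP}. There a pause can be removed by cutting out a piece of the trajectory between two times at which the state is the same \cite{ABDP}. This argument is not available with several compartments.

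In this paper we keep the egg compartment and work under the assumptions of \cite{ADPV19}, with no further condition on the parameters or on $\Ub$, $C$ and $T$. We prove that an optimal release is never interrupted (Theorem \ref{th:structure}). The cost may be any $C^1$ nondecreasing function of the final numbers of eggs and females with nonvanishing gradient. We then show that the bang-bang property holds for short horizons and for low rates, and fails for high rates and long horizons. In the limit of a small stock we compute the critical rate (Theorem \ref{th:bang}). In particular, the three-arc pattern of \cite{ADPV22} is established for the model of \cite{ADPV19}, above an explicit value of $\Ub$.

Section \ref{sec:model} recalls the model, and Section \ref{sec:optim} states the problem and the results. Section \ref{sec:num} evaluates the critical rate for the parameters of \cite{ADPV19}, and Section \ref{sec:disc} lists what remains open. The proofs are in the Appendix.

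\section{Mathematical modelling}\label{sec:model}

We use the model derived in \cite[Section 2]{ADPV19}. The unknowns are the densities $E$ of eggs, $F$ of adult females and $M_s$ of sterile males. Wild males are taken to be as numerous as females. The parameters are positive:
\begin{itemize}
\item $\beta_E$ is the laying rate and $K$ the capacity of the breeding sites;
\item $\tau_E$ is the hatching rate, and $\nu\beta_F$ the rate at which eggs produce females;
\item $\delta_E$, $\delta_F$ and $\delta_s$ are the death rates of eggs, wild adults and sterile males;
\item $\gamma$ is the mating competitiveness of sterile males.
\end{itemize}
We put
$$
a=\tau_E+\delta_E,\qquad R=\frac{\nu\beta_F\beta_E}{a\,\delta_F},\qquad
f_E(E,F,M_s)=\beta_E\Big(1-\frac EK\Big)\frac{F^2}{F+\gamma M_s},
$$
and we assume, as in \cite{ADPV19}, that
\begin{equation}\label{hyp}
\delta_s>\delta_F\qquad\text{and}\qquad R>1.
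\end{equation}
The wild population then has the positive equilibrium $\bar E=K(1-1/R)$, $\bar F=\nu\beta_F\bar E/\delta_F$. If sterile males are released at rate $u(t)$, starting from this equilibrium, the system is
\begin{equation}\label{sys}
\left\{
\begin{aligned}
&E'=f_E(E,F,M_s)-aE,\\
&F'=\nu\beta_FE-\delta_FF,\\
&M_s'=u-\delta_sM_s,\\
&E(0)=\bar E,\qquad F(0)=\bar F,\qquad M_s(0)=0.
\end{aligned}
\right.
\end{equation}

\section{The optimization problem}\label{sec:optim}

Let $\Phi\in C^1((0,\infty)^2)$, and let the horizon $T$, the maximal rate $\Ub$ and the stock $C$ be given. We assume that
\begin{equation}\label{hyp2}
\partial_E\Phi\geq0,\qquad \partial_F\Phi\geq 0,\qquad \nabla\Phi\neq0\ \text{ everywhere},\qquad 0<C<\Ub T.
\end{equation}
The problem is
\begin{equation}\label{pb}
\min\Big\{\Phi(E(T),F(T))\ :\ 0\leq u\leq\Ub\ \text{a.e.},\quad \int_0^Tu(t)\,dt\leq C\Big\}.
\end{equation}
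The choice in \cite{ADPV19} is $\Phi=\frac12(E^2+F^2)$. The choice $\Phi=F$ is also allowed.

\subsection{Structure of the optimal releases}

To a solution of \eqref{sys} we attach the adjoint variables defined by
$$
-p_1'=(\partial_Ef_E-a)p_1+\nu\beta_Fp_2,\qquad -p_2'=\partial_Ff_E\,p_1-\delta_Fp_2,
$$
with $(p_1,p_2)(T)=\nabla\Phi(E(T),F(T))$, and the rate
\begin{equation}\label{using}
\us=M_s\Big(\delta_s-\delta_F+\nu\beta_F\frac EF\Big)+\frac{F+\gamma M_s}{2\gamma}\Big(\frac{aK}{K-E}-\nu\beta_F\frac{p_2}{p_1}\Big).
\end{equation}
Our main result is proved in Appendix \ref{app:A}.

\begin{theorem}\label{th:structure}
Assume \eqref{hyp} and \eqref{hyp2}. Problem \eqref{pb} has a solution. Every solution $u^*$ satisfies $\int_0^Tu^*=C$, and there are times $0\leq t_0<t_1<T$ with the following properties.
\begin{itemize}
\item[(i)] One has $u^*=0$ a.e. outside $(t_0,t_1)$, and $\operatorname{ess\,inf}_{(t_0,t_1)}u^*>0$.
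\item[(ii)] The interval $(t_0,t_1)$ splits into finitely many intervals, on each of which either $u^*=\Ub$ or $u^*=\us$.
\item[(iii)] The density $F$ is strictly decreasing on $[t_0,T]$. There is $t^\sharp\in(t_0,t_1]$ such that the ratio $M_s/F$ is strictly increasing on $[t_0,t^\sharp]$ and strictly decreasing on $[t^\sharp,T]$.
\end{itemize}
\end{theorem}

For the quadratic cost, existence, the equality $\int_0^Tu^*=C$ and the vanishing of $u^*$ near $T$ are due to \cite{ADPV19}. The main new point is (i). The difficulty is that the eggs may be recovering while the females are still declining. During such a period the derivatives of the switching function contain terms of the wrong sign. We control them by an estimate on the adjoint state over the whole period of recovery (Lemma \ref{lem:key}).

The theorem also applies when one minimizes $\int_0^Tu$ under the constraints $0\leq u\leq\Ub$ and $F(T)\leq\ep$, which is the criterion of \cite{ADPV22}, provided the minimum $C$ lies in $(0,\Ub T)$. Indeed, a minimizer solves \eqref{pb} with $\Phi=F$, since a control that did better could be scaled down slightly and still meet the target.

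\subsection{The bang-bang property}

By Theorem \ref{th:structure}, an optimal control is bang-bang if and only if it is a \emph{single pulse}, that is, $u^*=\Ub\,\mathbf 1_{(t_0,\,t_0+C/\Ub)}$. To say when this happens, we set
$$
T_-=\frac{\log(2+aR/\delta_s)}{aR+\delta_s},\qquad U_+(C)=\delta_sC+\frac{aR}2\Big(C+\frac{\bar F}\gamma\Big).
$$
Let $h$ be the solution of
\begin{equation}\label{eq:h}
\begin{gathered}
h''+(aR+\delta_F)h'+a\delta_F(R-1)h=0,\\
h(0)=\partial_E\Phi(\bar E,\bar F),\qquad h'(0)=\nu\beta_F\,\partial_F\Phi(\bar E,\bar F)-aR\,h(0).
\end{gathered}
\end{equation}
We shall see that the equation $h(t)=\delta_s\int_0^te^{-\delta_s(t-\tau)}h(\tau)\,d\tau$ has exactly one positive root $T_c$, and that
$$
U_c=-\frac{\bar F}{2\gamma}\,\frac{h'(T_c)}{h(T_c)}
$$
is positive. The next result is proved in Appendix \ref{app:B}.

\begin{theorem}\label{th:bang}
Assume \eqref{hyp} and \eqref{hyp2}, and let $u^*$ be any solution of \eqref{pb}.
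\begin{itemize}
\item[(i)] \emph{Short horizon.} If $T\leq T_-$, then $u^*=\Ub\,\mathbf 1_{(0,C/\Ub)}$.
\item[(ii)] \emph{Low rate.} There is $U_->0$, independent of $C$, $T$ and $\Phi$, such that $u^*$ is a single pulse whenever $\Ub\leq U_-$.
\item[(iii)] \emph{High rate.} If $\Ub\geq U_+(C)$, there is $t'\in[0,t_1]$ such that $u^*$ is identically $0$ or identically $\Ub$ on $(0,t')$, $u^*=\us\in(0,\Ub)$ on $(t',t_1)$, and $u^*=0$ on $(t_1,T)$. Moreover, there is $T_+(C,\Ub)<\infty$ such that $t'<t_1$ whenever $T>T_+(C,\Ub)$. In that case $u^*$ is not bang-bang.
\item[(iv)] \emph{Small stock.} Fix $T>T_c$ and $\Ub\neq U_c$. There is $C_0>0$ such that the following holds for $C<C_0$. If $\Ub<U_c$, then $u^*$ is a single pulse. If $\Ub>U_c$, then $u^*=\us\in(0,\Ub)$ on the whole of $(t_0,t_1)$.
\end{itemize}
\end{theorem}

\section{Numerical values}\label{sec:num}

The simulations of \cite[Section 4.1]{ADPV19} use the quadratic cost and the values
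$$
\beta_E=10,\quad a=0.08,\quad \nu\beta_F=0.005,\quad \delta_F=0.04,\quad \delta_s=0.12,\quad \gamma=1,\quad \bar F=5106,
$$
with time in days. Then $aR=1.25$, and \eqref{eq:h} gives
$$
h(t)/h(0)\approx0.0027\,e^{-0.0374\,t}+0.9973\,e^{-1.2526\,t}.
$$
Hence $T_-\approx1.8$, $T_c\approx2.1$ and $U_c\approx 3100$. The horizon in \cite{ADPV19} is $T=7>T_c$, and the maximal rates tested are $500$, $1000$ and $1500$. All three are below $U_c$, which is consistent with the bang-bang controls found there. This comparison is only indicative, since we have not shown that their stock $C=3000$ is below $C_0$. With the same parameters and $\Ub=4000$, Theorem \ref{th:bang}(iv) shows that for small stocks an optimal control never reaches the maximal rate.

\section{Discussion and conclusion}\label{sec:disc}

In model \eqref{sys}, and under \eqref{hyp} and \eqref{hyp2}, it is never optimal to split the stock between several campaigns. Thus the concentration observed in \cite{ADPV19} always holds, in the sense that the release occupies one interval. The bang-bang property holds in some regimes and fails in others.

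Some questions remain open. We do not prove that the optimal control is unique, except for $T\leq T_-$. For $U_-<\Ub<U_+(C)$ we give no general bound on the number of pieces in Theorem \ref{th:structure}(ii), and the constants $U_-$ and $C_0$ are not explicit. The proof uses the initial equilibrium, which fixes the sign of the Hamiltonian. It also uses the equality of the male and female densities, so it does not cover the four-compartment models of \cite{ADPV22,AMS}.

\appendix

\section{Proof of Theorem \ref{th:structure}}\label{app:A}

We divide $E$ by $K$, we divide $F$ by $\nu\beta_FK$, and we divide $M_s$, $u$, $\Ub$ and $C$ by $\nu\beta_FK/\gamma$. We keep the same letters, except that we write $M$ for $M_s$, $d$ for $\delta_F$ and $\delta$ for $\delta_s$. With
$$
\rho=adR,\qquad s=1-E,\qquad L=F+M,\qquad \theta=F/L,
$$
the system becomes
\begin{equation}\label{scaled}
E'=\rho sF\theta-aE,\qquad F'=E-dF,\qquad M'=u-\delta M,
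\end{equation}
and $\bar E=d\bar F=1-1/R$. For given $M$, the first two equations form a cooperative system. By comparison, every admissible control satisfies
\begin{equation}\label{bounds}
0<E\leq\bar E,\qquad \bar Fe^{-dt}\leq F\leq\bar F,\qquad 0\leq M<\Ub/\delta,\qquad M\leq C.
\end{equation}

\paragraph{Existence and optimality conditions.}
This step follows \cite[Appendix B]{ADPV19}. The admissible set is weak-$*$ compact in $L^\infty(0,T)$. By \eqref{bounds} and the Ascoli theorem, weak-$*$ convergence of controls implies uniform convergence of the states. Hence a minimizer exists. We fix one and call it $u$.

Since $\partial_F(F\theta)=\theta(2-\theta)$ and $\partial_M(F\theta)=-\theta^2$, the adjoint system is
\begin{equation}\label{adj}
\begin{gathered}
p'=(a+\rho F\theta)p-q,\qquad q'=dq-\rho s\theta(2-\theta)p,\\
\varphi'=\delta\varphi-g,\qquad\text{where } g=\rho s\theta^2p.
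\end{gathered}
\end{equation}
Here $(p,q)(T)$ is the gradient of the cost in the new variables, and $\varphi(T)=0$. Thus $p=Kp_1$ and $q=\nu\beta_FKp_2$. In reversed time the system for $(p,q)$ has positive off-diagonal coefficients. So $p$, $q$, $g$ and $\varphi$ are positive on $[0,T)$.

The derivative of the cost in a direction $v$ is $-\int_0^T\varphi v$. As the admissible set is convex, $u$ maximizes $v\mapsto\int_0^T\varphi v$ over this set. So there is $\lambda\geq0$ such that, with $\psi=\varphi-\lambda$,
$$
u=\Ub\ \text{ a.e. on }\{\psi>0\},\qquad u=0\ \text{ a.e. on }\{\psi<0\},\qquad \lambda\Big(\int_0^Tu-C\Big)=0.
$$
If $\lambda=0$, then $u\equiv\Ub$, which contradicts $C<\Ub T$. Hence $\lambda>0$, $\int_0^Tu=C$ and $\psi(T)<0$.

\paragraph{Notation and identities.}
On $[0,T)$ we define
\begin{gather*}
y=\frac EF,\qquad x=-\frac{F'}F=d-y,\qquad G=\delta-x=y+\delta-d,\\
\eta=\frac{E'}E,\qquad k=\eta+a,\qquad \alpha=\frac as,\qquad n=\frac{\alpha'}\alpha=\frac{E'}s,\\
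w=\frac qp,\qquad z=w-\alpha,\qquad Z=z-2(1-\theta)G.
\end{gather*}
We have $G>y>0$ and $a<\alpha\leq aR$. The functions $n$ and $\eta$ have the same sign, and we write $n_+=\max(n,0)$. From \eqref{scaled},
\begin{equation}\label{alg}
ky=\rho s\theta>0,\qquad a+\rho F\theta=\alpha+n,\qquad \frac{\alpha\eta}a=\eta+n,\qquad g=\frac{\alpha k^2y^2p}{a\rho},
\end{equation}
and, almost everywhere,
\begin{equation}\label{der}
y'=y(\eta+x),\qquad \frac{\theta'}\theta=(1-\theta)G-\frac uL,\qquad \eta'=k\Big(\frac{\theta'}\theta-x-\eta-n\Big).
\end{equation}
The third identity in \eqref{alg} gives
\begin{equation}\label{square}
\frac{\alpha k^2}{a^2}\geq\alpha+2\eta+2n.
\end{equation}
By \eqref{adj} and \eqref{alg}, $(sp)'=-z\,sp$. The rate \eqref{using} now reads $\us=MG-Lz/2=-LZ/2$. Therefore, almost everywhere,
\begin{equation}\label{psi2}
\frac{g'}g=-z+2\frac{\theta'}\theta=\frac2L(\us-u),\qquad \big(e^{-\delta t}\psi'\big)'=-e^{-\delta t}g'.
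\end{equation}
Since $\psi'$ is Lipschitz, $\psi'=\psi''=0$ a.e. on $\{\psi=0\}$. So $u=\us$ a.e. on this set.

Next let
$$
P=pE'+qF'=F(py\eta-qx),\qquad W=P+gM.
$$
Differentiating \eqref{scaled} and using \eqref{adj}, we find
\begin{equation}\label{PW}
P'=-gM',\qquad W'=g'M.
\end{equation}
Hence $(P+\delta\varphi M)'=\varphi'u=\Ub(\psi_+)'$ a.e., which expresses the conservation of the Hamiltonian. Since $P(0)=M(0)=0$, we obtain
\begin{equation}\label{ham}
P=H+\Ub\psi_+-\delta\varphi M,\qquad W=H+\Ub\psi_+-\psi'M,\qquad H:=-\Ub\psi_+(0)\leq0.
\end{equation}
Finally, $\theta M=(1-\theta)F$ gives $W/F=\rho s\theta(2-\theta)p-ayp-xq$. So
\begin{equation}\label{qprime}
q'=y(q-ap)-\frac WF.
\end{equation}
As $z'=q'/p+w(z-n)-\alpha n$, it follows that $z$ is of class $C^1$ and that
\begin{equation}\label{zprime}
z'=z(z-n)+\alpha(z-2n)+yz+y(\alpha-a)-\frac W{pF}.
\end{equation}

\paragraph{Decomposition into arcs.}
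A maximal open subinterval of $(0,T)$ is called a \emph{full arc} if $\psi>0$ on it, an \emph{idle arc} if $\psi<0$ on it, and a \emph{singular arc} if $\psi\equiv0$ on it. The following preliminary lemma allows us to speak of the first pause in the release.

\begin{lemma}\label{lem:finite}
Up to finitely many points, $[0,T]$ is a finite union of arcs.
\end{lemma}

\begin{proof}
By compactness, it suffices to show that $\psi$ is positive, negative or identically zero on some open interval on each side of any $\tau\in[0,T]$. This is clear unless $\psi(\tau)=\psi'(\tau)=0$, in which case $\tau<T$. We consider $I=(\tau,\tau+\ep)$ and shrink $\ep$ when needed. The left side is treated in the same way after reversing time, because the sign of $\delta$ in \eqref{psi2} plays no role.

Suppose that $\us<\Ub$ on $I$. A component of $I\cap\{\psi>0\}$ starts at a point where $\psi=0$ and $\psi'\geq0$. By \eqref{psi2}, $e^{-\delta t}\psi'$ increases on it, so it reaches the right end of $I$. Thus, after shrinking $I$, either $\psi>0$ on $I$ or $\psi\leq0$ on $I$. Likewise, if $\us>0$ on $I$, we may assume that either $\psi<0$ on $I$ or $\psi\geq0$ on $I$. These two observations settle the case $0<\us(\tau)<\Ub$.

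Let $\us(\tau)\geq\Ub$. By the second observation we may assume that $\psi\geq0$ on $I$, so that $u\in\{\Ub,\us\}$ a.e. on $I$. The rate $\us$ is an analytic function of $\xi=(E,F,M,p,q)$. Let $\hat\xi$ solve the equations for $\xi$ with the constant control $\Ub$ and $\hat\xi(\tau)=\xi(\tau)$. Then $r=\us(\hat\xi)-\Ub$ is analytic in $t$, and $|u-\Ub|\leq|r|+O(|\xi-\hat\xi|)$. Gronwall's lemma gives $|\xi-\hat\xi|(t)=O(\int_\tau^t|r|)$, whence
$$
\us(\xi(t))-\Ub=r(t)+O\Big(\int_\tau^t|r|\Big).
$$
Either $r\equiv0$, or $r(t)\sim c(t-\tau)^j$ with $c\neq0$ and $j\geq0$. So, after shrinking $I$, either $\us<\Ub$ on $I$ or $\us\geq\Ub$ on $I$. In the first case the first observation concludes. In the second case \eqref{psi2} gives $\psi\leq0$, hence $\psi\equiv0$ on $I$. The case $\us(\tau)\leq0$ is symmetric, with the constant control $0$.
\end{proof}

On each arc, $(E,F,M,p,q,\varphi)$ solves an analytic autonomous system. So all our functions are analytic on the arc, up to any endpoint other than $T$. We define
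$$
t_0=\sup\{t:\ u=0\text{ a.e. on }(0,t)\},\qquad t_1=\inf\{t>t_0:\ \psi(t)<0\}.
$$
By Lemma \ref{lem:finite}, $t_0<t_1<T$, $\psi\geq0$ on $[t_0,t_1]$, and an idle arc $(t_1,t_2)$ starts at $t_1$. The state is at equilibrium on $[0,t_0]$, and $M>0$ on $(t_0,T]$. Our main task is to show that $t_2=T$.

\paragraph{Monotonicity properties of the state.}

\begin{lemma}\label{lem:state}
\begin{itemize}
\item[(a)] On $(t_0,T)$ one has $P<0$ and $0<x<a$.
\item[(b)] On a full arc, $\theta'<0$ and $n_+$ is nonincreasing.
\item[(c)] Let $t\in(t_0,T)$ satisfy $\eta(t)>0$, and let $t_e$ be the last zero of $\eta$ before $t$. Then $t_e>t_0$. On $[t_e,t]$ the functions $E$, $y$ and $\alpha$ are increasing, and $\eta+x<G$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) At points of $(t_0,T)$ where $\psi\leq0$, \eqref{ham} gives $P<0$. On a full arc, $M'=\Ub-\delta M>0$, so $P$ is strictly decreasing by \eqref{PW}. At the left end of such an arc $P\leq0$, because there either $t=0$ or $\psi=0$. Thus $P<0$ on $(t_0,T)$. Now
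$$
F''=E'-dF'=\frac Pp-(w+d)F',\qquad F'(t_0)=0,
$$
so $F'<0$ on $(t_0,T)$, that is, $x>0$. Since $\eta>-a$, we have $x'=-y(\eta+x)<y(a-x)$. With $x(0)=0$ this gives $x<a$.

(b) On a full arc $F'<0<M'$, so $\theta$ and $F\theta$ have negative derivatives. By \eqref{alg}, $n'=\rho(F\theta)'-\alpha n<-\alpha n$.

(c) The function $E$ increases on $[t_e,t]$ and $E\leq\bar E=E(t_0)$, so $t_e>t_0$. On this interval $\alpha$ increases with $E$, and $y'=y(\eta+x)>0$. By \eqref{der},
$$
\eta'\leq k\big((1-\theta)G-x-\eta\big)\quad\text{a.e. on }[t_e,t].
$$
The right side is continuous. It cannot be negative at $t_e$, since $\eta>0$ just after $t_e$. Hence $N=\eta+x-G$ is negative at $t_e$. Moreover $N'=\eta'-2y'\leq-kN$, so $N$ stays negative.
\end{proof}

\paragraph{Consequences of the inequality $z\geq2n_+$.}
The next two lemmas show that this inequality prevents a release from starting again.

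\begin{lemma}\label{lem:point}
Let $t\in[t_0,T)$ be such that $W(t)\leq0$ and $z(t)\geq2n_+(t)$. Then $z'(t)>0$. If in addition $Z(t)=0$ and $u(t^+)=0$, then the right derivative of $Z$ at $t$ is positive.
\end{lemma}

\begin{proof}
All the terms in \eqref{zprime} are nonnegative, and $y(\alpha-a)>0$. So $z'>yz\geq0$. If $\eta\leq0$, then $n\leq0$ and we also have $z'>\alpha z\geq az$.

Under the additional assumptions, $\theta'(t^+)\geq0$ and $2(1-\theta)=z/G$. Therefore
$$
Z'(t^+)=z'+2\theta'G-2(1-\theta)y'\geq z'-z\,\frac{y(\eta+x)}G.
$$
If $\eta>0$, the fraction is less than $y$ by Lemma \ref{lem:state}(c). If $\eta\leq0$, it is at most $x<a$. In both cases $Z'(t^+)>0$.
\end{proof}

\begin{lemma}\label{lem:trap}
No full arc starts at a time $\sigma$ with $\psi(\sigma)=0$ and $z(\sigma)\geq2n_+(\sigma)$.
\end{lemma}

\begin{proof}
Suppose that $(\sigma,\sigma')$ is such an arc. Then $\sigma'<T$, $\psi(\sigma')=0$ and $\psi'(\sigma)\geq0$. By \eqref{ham}, $W(\sigma)\leq0$. Let $\tau\in[\sigma,\sigma']$ be the largest time such that $z$ is nondecreasing on $[\sigma,\tau]$. By Lemma \ref{lem:state}(b), $z\geq2n_+$ on $[\sigma,\tau]$, and $g'/g=-z+2\theta'/\theta<0$ on $(\sigma,\tau)$. So $W(\tau)\leq0$ by \eqref{PW}, and $z'(\tau)>0$ by Lemma \ref{lem:point}. This forces $\tau=\sigma'$. Then $g'<0$ on the whole arc, and \eqref{psi2} gives $\psi'>0$ on it. This contradicts $\psi(\sigma')=0$.
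\end{proof}

\paragraph{Estimates while the eggs recover.}
Where $\eta\leq0$, the inequality $z\geq2n_+$ only says that $z\geq0$. We now prove it at certain times where $\eta>0$. The time $t_e$ is the one defined in Lemma \ref{lem:state}(c).

\begin{lemma}\label{lem:sing}
If $t\in(t_0,t_1]$ and $\eta(t)>0$, then $\psi\equiv0$ on $[t_e,t]$ and $z(t)>2n(t)$. Consequently $z\geq2n_+$ at every point of $[t_0,t_1]$ where $z\geq0$.
\end{lemma}

\begin{proof}
We have $n(t_e)=0$ and $n>0$ on $(t_e,t]$. By Lemma \ref{lem:state}(b), the times just after $t_e$ do not belong to a full arc. Since $\psi\geq0$ there, they belong to a singular arc. Let $\sigma\in(t_e,t]$ be the largest time such that $\psi\equiv0$ on $[t_e,\sigma]$. On this interval $g=\delta\lambda$, $W=H\leq0$ and $\theta'/\theta=z/2$. As $\eta'(t_e^+)\geq0$, \eqref{der} gives $z(t_e)\geq2x(t_e)>0$.

By \eqref{alg}, we may define
$$
X=\frac{a^2w}{\alpha k^2}=\frac{a\,qy^2}{\rho g}.
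$$
Since $k(t_e)=a$, we have $X(t_e)>1$. As long as $X>1$ in $[t_e,\sigma]$, we have $w>\alpha>a$. Then $q'>0$ by \eqref{qprime}, and $X$ increases because $y$ increases and $g$ is constant. So $X>1$ on $[t_e,\sigma]$, and \eqref{square} gives $z(\sigma)>2n(\sigma)>0$. If $\sigma<t$, a full arc starts at $\sigma$, contrary to Lemma \ref{lem:trap}. Hence $\sigma=t$.
\end{proof}

\begin{lemma}\label{lem:key}
Let $t\in(t_1,t_2]$ with $t<T$. Assume that $\eta(t)>0$, $z(t)\geq0$ and $g(t)\leq g(t_e)$. Then $z(t)\geq\eta(t)+2n(t)$.
\end{lemma}

\begin{proof}
We work on $I=[t_e,t]$, and write $y_e=y(t_e)$ and $\alpha_e=\alpha(t_e)$. Let $\sigma=\max(t_e,t_1)$. Then $u=0$ on $(\sigma,t)$. If $t_e<t_1$, Lemma \ref{lem:sing} applied at $t_1$ shows that $\psi\equiv0$ on $[t_e,\sigma]$.

\emph{Step 1: a lower bound for $w$.} On $I$ we have $\alpha+n>a$, $k\geq a$ and $y<d$. By \eqref{adj} and \eqref{alg},
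$$
w'=w(w-\alpha-n+d)-ky(2-\theta)\leq w(w-a)+dw-ay.
$$
At a point where $dw=ay$ this is negative, while $y'>0$. So $dw-ay$ has a negative derivative at each of its zeros in $I$. It is positive at $t$, because $w(t)\geq\alpha(t)>a$. Hence it is positive on $I$. This gives $y(q-ap)\geq-xq$, and by \eqref{qprime}
\begin{equation}\label{qF}
\Big(\frac qF\Big)'\geq-\frac W{F^2}\qquad\text{on }I.
\end{equation}

\emph{Step 2: an upper bound for $q$.} Let $\Lambda$ be the value of $(q+p\eta)y^2$ at time $t$. We claim that
\begin{equation}\label{qy2}
qy^2\leq\Lambda\qquad\text{on }I.
\end{equation}
Consider
$$
Y=\frac{\delta q}F+\frac P{F^2}=\frac{qG+py\eta}F.
$$
On $(\sigma,t)$ we have $P'=\delta gM$. So \eqref{qF} yields
$$
Y'\geq\frac{-\delta(P+gM)+\delta gM+2xP}{F^2}=\frac{(x-G)P}{F^2}\geq0,
$$
where we used Lemma \ref{lem:state}(a) and (c). The functions $E$ and $y/G=y/(y+\delta-d)$ are positive and increasing on $I$, and $Y>0$. Hence
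$$
\frac{EyY}G=\Big(q+\frac yG\,p\eta\Big)y^2
$$
is nondecreasing on $[\sigma,t]$. It is at least $qy^2$, and at time $t$ it is at most $\Lambda$. This proves \eqref{qy2} on $[\sigma,t]$. If $t_e<\sigma$, then $W=H\leq0$ on $[t_e,\sigma]$. There $qy^2=(q/F)Ey$ is nondecreasing by \eqref{qF}, and \eqref{qy2} follows on all of $I$.

\emph{Step 3: an upper bound for $p$.} Let $p_0=\Lambda/(\alpha_ey_e^2)$. By \eqref{qy2}, $q\leq\alpha_ep_0$ on $I$. So
$$
p'=(\alpha+n)p-q\geq\alpha_e(p-p_0)\qquad\text{on }I.
$$
Since $z(t)\geq0$, we also have $p(t)\leq q(t)/\alpha(t)\leq p_0$. It follows that $p(t_e)\leq p_0$.

\emph{Step 4: conclusion.} As $k(t_e)=a$, the last identity in \eqref{alg} gives
$$
g(t_e)=\frac{a\alpha_ey_e^2\,p(t_e)}\rho\leq\frac{a\Lambda}\rho.
$$
Thus $g(t)\leq a\Lambda/\rho$. By the same identity at time $t$, this says that $\alpha k^2/a^2\leq w+\eta$. Together with \eqref{square}, we get $z\geq\eta+2n$ at time $t$.
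\end{proof}

\paragraph{The release is not resumed after $t_1$.}
Suppose that $t_2<T$. Then $\psi$ is analytic on $[t_1,t_2]$, vanishes at both ends and is negative inside. So $\psi'$ has a first zero $t_m$ in $(t_1,t_2)$, and $\psi'<0$ on $(t_1,t_m)$. Consequently
\begin{equation}\label{gmin}
g=\delta\varphi-\psi'\geq\delta\varphi(t_m)=g(t_m)\ \text{ on }[t_1,t_m],\qquad g(t_m)<\delta\lambda.
\end{equation}
On an idle arc $g'=-Zg$. Since $\psi''(t_m)\geq0$, \eqref{psi2} gives $Z(t_m)\geq0$. Let $\sigma\in[t_m,t_2]$ be the largest time such that $Z\geq0$ on $[t_m,\sigma]$. On this interval $z\geq0$ and $g$ is nonincreasing. So $\psi'\geq0$ there by \eqref{psi2}, and $W\leq0$ by \eqref{ham}.

We claim that $z(t)\geq2n_+(t)$ for all $t\in[t_m,\sigma]$. This is clear if $\eta(t)\leq0$. Let $\eta(t)>0$. By \eqref{gmin}, $g(t)$ is the minimum of $g$ on $[t_1,t]$, so $g(t)\leq g(t_e)$ if $t_e\geq t_1$. If $t_e<t_1$, Lemma \ref{lem:sing} applied at $t_1$ gives $g(t_e)=\delta\lambda>g(t)$. In both cases Lemma \ref{lem:key} proves the claim.

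If $\sigma<t_2$, then $Z(\sigma)=0$, and $Z'(\sigma)>0$ by Lemma \ref{lem:point}. This contradicts the choice of $\sigma$. So $\sigma=t_2$, and $\psi'(t_2)=\delta\lambda-g(t_2)>0$. A full arc therefore starts at $t_2$, where $\psi=0$ and $z\geq2n_+$. This contradicts Lemma \ref{lem:trap}.

Hence $t_2=T$, and $u=0$ a.e. outside $(t_0,t_1)$. Assertion (ii) follows from Lemma \ref{lem:finite}.

\paragraph{The rate is bounded from below.}
It suffices to show that the continuous function $\us=-LZ/2$ does not vanish on $\overline S$, where $S$ is any nonempty intersection of a singular arc with $(t_0,t_1)$. Note that $\us\geq0$ on $\overline S$. Suppose that $Z(\tau)=0$ for some $\tau\in\overline S$. Then $z(\tau)\geq0$, so $z(\tau)\geq2n_+(\tau)$ by Lemma \ref{lem:sing}. Also $\psi(\tau)=\psi'(\tau)=0$ and $W(\tau)=H\leq0$.

By Lemma \ref{lem:trap}, the times just after $\tau$ belong to a singular arc or to an idle arc. In both cases $u(\tau^+)=0$. By Lemma \ref{lem:point}, $\us<0$ just after $\tau$. Then \eqref{psi2} gives $\psi>0$ just after $\tau$, a contradiction. This completes the proof of (i).

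\paragraph{Monotonicity of $F$ and of $M/F$.}
The statement on $F$ is in Lemma \ref{lem:state}(a). Since $M/F=1/\theta-1$, it remains to study $\theta$. We have $\theta'<0$ on full arcs, $\theta'=\theta z/2$ on singular arcs, and $\theta'>0$ on $(t_1,T)$. If $z<0$ on all the sets $\overline S$, we take $t^\sharp=t_1$.

Otherwise let $t^\sharp$ be the first point of one of these sets, say $\overline S$, at which $z\geq0$. By Lemmas \ref{lem:sing} and \ref{lem:point}, $z'>0$ at every point of $\overline S$ where $z\geq0$. So $z>0$ on $\overline S$ after $t^\sharp$, and $z\geq2n_+$ at the right end of $S$. By Lemma \ref{lem:trap} the next arc is idle, so this end is $t_1$. Thus $\theta$ is strictly decreasing on $[t_0,t^\sharp]$ and strictly increasing on $[t^\sharp,T]$. Finally $t^\sharp>t_0$, because $\theta\leq1=\theta(t_0)$. This proves (iii). \qed

\section{Proof of Theorem \ref{th:bang}}\label{app:B}

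We keep the scaled variables of Appendix \ref{app:A}.

\paragraph{Short horizon.}
Since $-z<aR$ and $G\leq\delta$, \eqref{der} and \eqref{psi2} give $g'/g<aR+2\delta$. For $t\in[0,T)$ with $T-t\leq T_-$, we get
$$
\delta\varphi(t)=\delta\int_t^Te^{-\delta(\tau-t)}g(\tau)\,d\tau<\delta g(t)\,\frac{e^{(aR+\delta)(T-t)}-1}{aR+\delta}\leq g(t).
$$
Therefore
\begin{equation}\label{end}
\psi'(t)<0\qquad\text{whenever }0<T-t\leq T_-.
\end{equation}
If $T\leq T_-$, then $\psi$ is strictly decreasing on $[0,T]$. As $\int_0^Tu=C$, this proves (i).

\paragraph{Low rate.}
At the equilibrium, the adjoint system \eqref{adj} is
\begin{equation}\label{adjeq}
\bar p'=aR\,\bar p-\bar q,\qquad \bar q'=d\bar q-ad\,\bar p,\qquad \bar\varphi'=\delta\bar\varphi-ad\,\bar p.
\end{equation}
Where $\bar p>0$ we put $\bar z=\bar q/\bar p-aR=-\bar p'/\bar p$.

\begin{lemma}\label{lem:eq}
Let a solution of \eqref{adjeq} satisfy $\bar p(\sigma)>0$, $\bar\varphi'(\sigma)=0$ and $\bar z(\sigma)\geq0$. Then $\bar p$ has a first zero $\sigma'>\sigma$, it changes sign there, and $\bar\varphi>0$ on $[\sigma,\sigma']$.
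\end{lemma}

\begin{proof}
We have $\bar z'=\bar z^2+(aR+d)\bar z+ad(R-1)$. So $\bar z$ stays nonnegative and blows up at a finite time $\sigma'$, which is the first zero of $\bar p$. This zero is simple, since $(\bar p,\bar q)$ is a nonzero solution of a linear system. On $[\sigma,\sigma']$ we have $\bar p'\leq0$, hence $(e^{-\delta t}\bar\varphi')'\geq0$. Thus $\bar\varphi\geq\bar\varphi(\sigma)=ad\,\bar p(\sigma)/\delta>0$ on this interval.
\end{proof}

We first note that the state tends to $(\bar E,\bar F,0)$ as $\Ub\to0$, uniformly in time and in the control. Let $\ep\in(0,1)$ and $(E_\ep,F_\ep)=(1-\ep)(\bar E,\bar F)$. At this point, the right side of the equation for $F$ vanishes. Since $M<\Ub/\delta$, the right side of the equation for $E$ is at least
$$
aE_\ep\Big(R(1-E_\ep)\frac{F_\ep}{F_\ep+\Ub/\delta}-1\Big).
$$
This is positive for small $\Ub$, because $R(1-E_\ep)>1$. By comparison, $E\geq E_\ep$ and $F\geq F_\ep$ at all times, and \eqref{bounds} gives the convergence.

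Suppose that (ii) is false. Then there are data $(\Ub_j,C_j,T_j,\Phi_j)$ with $\Ub_j\to0$, and optimal controls that have a singular arc. Choose a time $\sigma_j$ in this arc. At this time $\varphi'=0$ and $u=\us$, so $z=2(MG-u)/L\to0$. We translate $\sigma_j$ to $0$ and divide $(p,q,\varphi)$ by $p(\sigma_j)$. We extend the coefficients of \eqref{adj} beyond $T_j-\sigma_j$ by their equilibrium values. The resulting solutions $(p_j,q_j,\varphi_j)$ converge, locally uniformly on $[0,\infty)$, to the solution of \eqref{adjeq} with $\bar p(0)=1$, $\bar z(0)=0$ and $\bar\varphi'(0)=0$.

Let $\sigma'$ be given by Lemma \ref{lem:eq}. We have $p_j\geq0$ on $[0,T_j-\sigma_j]$, while $\bar p<0$ just after $\sigma'$. So a subsequence of $T_j-\sigma_j$ converges to some $\ell\in[0,\sigma']$. From $\varphi_j(T_j-\sigma_j)=0$ we get $\bar\varphi(\ell)=0$, which contradicts Lemma \ref{lem:eq}. This proves (ii).

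\paragraph{High rate.}
By \eqref{bounds},
$$
\us=MG-\frac{Lz}2<\delta C+\frac{aR}2(\bar F+C)\qquad\text{on }[0,T),
$$
and the right side is the scaled value of $U_+(C)$. So $\us<\Ub$, and by \eqref{psi2} the function $e^{-\delta t}\psi'$ increases on every full arc. A full arc starting at a zero of $\psi$ could then never end. Hence there is at most one full arc, and it starts at $0$. With Theorem \ref{th:structure}, this gives the structure stated in (iii). If $t'=t_1$, then $u=\Ub\,\mathbf 1_{(0,C/\Ub)}$.

Consider the trajectory generated by this last control on $[0,\infty)$. We claim that $F'$ is positive at some time. Otherwise $E\leq dF$ at all times. Also $F(1)<\bar F$, since $F\equiv\bar F$ on $[0,1]$ would force $M\equiv0$ there. So $Rs\geq R(1-dF(1))>1$ for $t\geq1$. Moreover $\theta\to1$, because $M=O(e^{-\delta t})$, $F\geq\bar Fe^{-dt}$ and $\delta>d$. Hence, for some $c>0$ and all large $t$,
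$$
(E+aF)'=adF(Rs\theta-1)\geq c\,(E+aF).
$$
This contradicts \eqref{bounds}, and the claim follows.

Let $T_+(C,\Ub)$ be a time at which $F'>0$. If $T>T_+(C,\Ub)$, this control is not optimal, by Theorem \ref{th:structure}(iii). This proves (iii).

\paragraph{Small stock.}
Let $(\bar p,\bar q,\bar\varphi)$ solve \eqref{adjeq}, with $\bar\varphi(0)=0$ and with $(\bar p,\bar q)(0)$ equal to the gradient of the cost at the equilibrium. Then $\bar p(-t)=Kh(t)$, and the positive roots of the equation defining $T_c$ are the times $t>0$ with $\bar\varphi'(-t)=0$.

The functions $\bar p$ and $\bar\varphi$ are positive on $(-\infty,0)$. They tend to $0$ at $-\infty$, since $R>1$ makes all eigenvalues of \eqref{adjeq} positive. So $\bar\varphi$ has a critical point in $(-\infty,0)$. At any such point $\bar z<0$, for otherwise Lemma \ref{lem:eq} would give $\bar\varphi(0)>0$. Hence $\bar\varphi''=ad\,\bar z\bar p<0$ there. It follows that the critical point $-T_c$ is unique, with $\bar\varphi'>0$ on $(-\infty,-T_c)$ and $\bar\varphi'<0$ on $(-T_c,0)$. The scaled value of $U_c$ is $-\bar F\bar z(-T_c)/2$, which is positive.

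Fix $T>T_c$ and $\Ub$, and let $C\to0$. The limits below are uniform over all optimal controls. Since $M\leq C$, the state tends to the equilibrium uniformly on $[0,T]$. Therefore $\psi'\to\bar\varphi'(\cdot-T)$ uniformly on $[0,T]$, and $\us\to-\bar F\bar z(\cdot-T)/2$ locally uniformly on $[0,T)$. By \eqref{end}, the zeros of $\psi'$ in $[0,T)$ stay away from $T$. So they all tend to $T-T_c$, where the limit of $\us$ is $U_c$.

Let $\Ub<U_c$. For small $C$ we have $\us>\Ub$ at all zeros of $\psi'$ in $[0,T)$. So there is no singular arc, and $u$ is a single pulse.

Let $\Ub>U_c$, and suppose that there is a full arc $(\sigma,\sigma')$. Its length is at most $C/\Ub$, and $\psi'(\sigma')\leq0$. For small $C$ we also have $\psi'(\sigma)\geq0$: this is clear if $\sigma>0$, and it follows from $\bar\varphi'(-T)>0$ if $\sigma=0$. So $[\sigma,\sigma']$ contains a zero of $\psi'$, and it lies in an arbitrarily small neighbourhood of $T-T_c>0$. For small $C$ we thus have $\sigma>0$, $\psi(\sigma)=0$ and $\us<\Ub$ on the arc. Then \eqref{psi2} gives $\psi(\sigma')>0$, which is absurd.

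Hence there is no full arc, and $\psi\equiv0$ on $(t_0,t_1)$. This interval consists of zeros of $\psi'$, so $u=\us$ is close to $U_c\in(0,\Ub)$ on it. This proves (iv). \qed

\end{document}
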